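# Stable Quantum Realization of a Class of Classical Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Nurdin, Zhang and James embedded stable, controllable classical linear stochastic systems as commutative subsystems of stable open quantum systems. This paper removes the linearity and proves a converse. We allow a nonlinear drift, state-dependent noise, and a nonlinear output observed in independent, nondegenerate white noise. We assume that the coefficients are smooth with bounded derivatives and that Hörmander's bracket condition holds almost everywhere. Then a quantum realization that relaxes in trace norm to a unique state exists if and only if all classical probability densities relax to a common density. For $n$ state variables, $n$ oscillators and one finite-level system, coupled to finitely many fields, suffice. For additive noise, under a matrix inequality, the $n$ oscillators suffice with no additional fields, and the realization is explicit. This case contains the linear theorem. A feedback loop with a bistable controller illustrates the results.

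**Keywords:** Nonlinear stochastic system; Quantum realization; Quantum Markov semigroup; Hörmander condition; Measurement feedback control.

## 1. Introduction and Motivation

Filters and controllers for quantum devices are usually electronic, and may be much slower than the device they serve. This is a reason to build them from quantum components. Wang, Nurdin, Zhang and James [1, Theorem 1] showed how to do so for the linear system $d\xi=A\xi\,dt+B\,dv_1$, $dy=C\xi\,dt+D\,dv_2$, when $A$ is Hurwitz, $(-A,B)$ is stabilizable and $D$ has full row rank. The state $\xi$ becomes the position vector of $n$ oscillators, and the whole quantum system is stable.

Many useful devices are not linear. An example is the bistable element
$$d\xi=(-\xi+2\tanh\xi)\,dt+dv_1,\qquad dy=\xi\,dt+dv_2. \tag{1}$$
For such systems the main difficulty is stability. Dynamics that contracts the positions stretches the conjugate momenta. In the linear case a constant gain damps them. In the nonlinear case the stretching depends on the random trajectory, and the noise may reach some directions only through Lie brackets.

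We show that this difficulty can always be overcome for smooth systems with bounded derivatives, nondegenerate output noise and the bracket condition: a stable quantum realization exists exactly when the classical system is stable (Theorem 1). For additive noise, under a matrix inequality, the numbers of oscillators and fields used in [1] suffice (Theorem 2). Both results construct unitary quantum models. We do not address their synthesis from particular optical devices.

Later work on mixed quantum-classical networks [2] and on the number of added noises [3] remains linear. For nonlinear systems, [4] tests whether given quantum equations are physical, and [5] reproduces planar polynomial equations in expectation. Exact commutative embeddings of classical dynamics are well known [6, 7, 8]. The closest recent result is that of Wu and Li [9], who encode the law of a nonlinear stochastic equation in a Lindblad equation with Hermitian jump operators. An embedding of that kind is not stable (Remark 3). For gradient diffusions, a Lindblad equation whose stationary wave function is the square root of the Gibbs density is used in [10]. We know of no earlier stable realization theorem for general nonlinear systems.

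Our proof borrows several ideas. The link between relaxation and recovery of the initial state from the output appears, for finite Markov chains, in [11]. The arguments with supports and time averages are in the spirit of [12]. Step 4 of Lemma 4 is a stable manifold estimate as in [13]. The use of the Malliavin matrix to steer a linearized flow is familiar from [14].

Section 2 collects the definitions and the known results we need. Section 3 states and proves the theorems and gives examples. Section 4 treats a feedback loop, and Section 5 concludes.

*Notation.* The Jacobian of $f$ is $\partial f$, the $k$th column of $g$ is $g_k$, and $D^+$ is the Moore–Penrose inverse of $D$. A map is *regular* if it is smooth and its derivatives of each order $\geq1$ are bounded. On $L^2(\mathbb R^n)$, $q$ is the position vector and $p=-2i\nabla$. A *state* is a density operator. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The letter $c$ denotes positive constants that may change from line to line.

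## 2. Preliminaries

### 2.1 Classical nonlinear systems

We study Itô systems
$$d\xi=f(\xi)\,dt+g(\xi)\,dv_1,\qquad dy=h(\xi)\,dt+D\,dv_2,\qquad y_0=0, \tag{2}$$
where $\xi\in\mathbb R^n$, and $v_1,v_2$ are independent standard Wiener processes of dimensions $m_1,m_2$. We call (2) *stable* if there is a probability density $\pi$ such that, for every initial density, the law of $\xi_t$ converges to $\pi$ in total variation. Then $\pi$ is invariant.

Put $g_0=f-\frac12\sum_{k\geq1}(\partial g_k)g_k$. Let $\mathcal V$ be the smallest $C^\infty$-module of vector fields that contains $g_1,\dots,g_{m_1}$ and is closed under $[g_k,\cdot\,]$ for $0\leq k\leq m_1$. The *bracket condition* holds at $x$ if $\mathcal V(x)=\mathbb R^n$.

For $f(x)=Ax$ and $g=B$, the bracket condition is controllability. Such a system is stable if and only if $A$ is Hurwitz and $(A,B)$ is controllable. For necessity, compare Gaussian initial laws with different means, and note that the limiting covariance is the controllability Gramian. When $A$ is Hurwitz, controllability is equivalent to stabilizability of $(-A,B)$. Thus, for linear systems, stability is exactly the first two conditions of [1, Assumption 1].

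### 2.2 Open quantum systems

We identify the Fock space of finitely many fields with $L^2(\mathbf P)$, where $\mathbf P$ is Wiener measure. The vacuum is the function $1$, and the amplitude quadratures act by multiplication by the coordinate path.

An *open system* on a Hilbert space $\mathfrak h$ is a strongly continuous family of unitaries $U_t$ on $\mathfrak h\otimes L^2(\mathbf P)$ such that $U_t$ acts trivially on the field increments after time $t$, and
$$U_0=I,\qquad U_{s+t}=\Theta_s(U_t)U_s,$$
where $\Theta_s$ is the time shift. This is the integrated form of a Hudson–Parthasarathy equation [15]. Tracing out vacuum fields gives a semigroup of channels
$$\mathcal T_t\rho=\operatorname{tr}_{\rm fields}\big[U_t(\rho\otimes|1\rangle\langle1|)U_t^*\big].$$
The system is *stable* if there is a state $\rho_\infty$ with $\|\mathcal T_t\rho-\rho_\infty\|_1\to0$ for every state $\rho$.

### 2.3 Known results

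**(F1)** [16] The solution map $x\mapsto X_t(x)$ of an Itô equation with regular coefficients is almost surely a smooth diffeomorphism of $\mathbb R^n$. This map, and Itô integrals of regular functions of it, have versions that are jointly continuous in $(t,x)$ and smooth in $x$. They may be differentiated in $x$ under the integral sign.

**(F2)** [17], [18, Section 2.3] Let $f,g$ be regular. An invariant density is smooth on the open set where the bracket condition holds. If the condition holds at $\xi_0$, and $J^0_t=\partial\xi_t/\partial\xi_0$, then almost surely
$$\int_0^t(J^0_s)^{-1}g(\xi_s)g(\xi_s)^T(J^0_s)^{-T}ds>0\quad\text{for all }t>0.$$

**(F3)** [15, 19] Let finitely many operators $R_i(t)$ on an initial space be uniformly bounded and, together with their adjoints, strongly continuous. Let $\mathsf A_i$ be the annihilation processes. Then
$$dY=\sum_i\big(R_i\,d\mathsf A_i^*-R_i^*\,d\mathsf A_i-\tfrac12R_i^*R_i\,dt\big)Y,\qquad Y_0=I,$$
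has a unique solution. It is unitary, strongly continuous, and given by Picard iteration. The reduced state in the vacuum obeys the Lindblad equation with jump operators $R_i(t)$.

**(F4)** [20, 21] If the Weyl characteristic functions of a sequence of states on $L^2(\mathbb R^n)$ converge pointwise to a function continuous at $0$, then the states converge in trace norm.

## 3. Quantum Physical Realization

**Definition 1.** Consider an open system on $\mathfrak h=L^2(\mathbb R^n)\otimes\mathfrak k$ whose input amplitude quadratures include $v=(v_1,v_2)$. It *realizes* (2) if
$$U_t^*\,a\big(q,Dv_2(t)\big)\,U_t=a(\xi_t,y_t) \tag{3}$$
for all $t\geq0$ and all bounded Borel functions $a$. Here $(\xi,y)$ is the solution of (2) started at $q$ and driven by $v$, acting by multiplication.

**Remark 1.** Equation (3) says that the positions and an output quadrature form a commutative subsystem obeying (2). It is an operator identity, so it holds for every input state. If $D$ has full row rank, a static symplectic transformation makes $y$ the amplitude quadrature of canonical output fields, as in [1].

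**Assumption 1.**

1. The maps $f,g,h$ are regular.
2. The bracket condition holds at almost every point.
3. The matrix $D$ has full row rank.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

- *(a) The classical system (2) is stable.*
- *(b) It has a stable quantum realization.*
- *(c) It has a stable quantum realization with $\dim\mathfrak k<\infty$.*

*If $g(x)$ has rank $n$ for almost every $x$, one can take $\mathfrak k=\mathbb C$ in (c).*

**Theorem 2.** *Let $f,h$ be regular, let $g=B$ be constant, and let $D$ have full row rank. Suppose there are matrices $K$ and $Q>0$, and a number $\alpha>0$, such that*
$$Q(\partial f(x)-BK)+(\partial f(x)-BK)^TQ\geq2\alpha Q\quad\text{for all }x. \tag{4}$$
*Then (2) has a realization with $n$ oscillators, $m_1+m_2$ fields, identity scattering matrix, and coupling and Hamiltonian operators*
$$L_1=\tfrac12(Kq-iB^Tp),\qquad L_2=\tfrac12D^+h(q),\qquad H=\tfrac14\big(b(q)^Tp+p^Tb(q)\big), \tag{5}$$
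*where $b(x)=f(x)-\frac12BKx$. This realization is stable if and only if (2) is stable.*

**Remark 2.** Condition (4) holds whenever $f(x)=Ax+Bk(x)$, with $k$ regular and $(-A,B)$ stabilizable. Choose $K_0$ and $Q>0$ with $Q(A-BK_0)+(A-BK_0)^TQ=2I$, and put $K=K_0-\theta B^TQ$. The quadratic form on the left of (4) is then at least $2|z|^2-|\partial k(x)z|^2/(2\theta)$, which is at least $|z|^2$ for large $\theta$.

For $k=0$ and $h(x)=Cx$, the system (5) is linear, with drift matrix $\operatorname{diag}(A,-(A-BK)^T)$. It is the realization of [1] with $B_3=-K^T$. So Theorem 2 contains the existence statement of [1, Theorem 1].

Necessity in both theorems is immediate. Start a stable realization in a state with any prescribed position density. By (3), the position law in $\mathcal T_t\rho$ is the law of $\xi_t$. It converges in total variation to the position density of $\rho_\infty$. The rest of this section proves sufficiency.

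### 3.1 A family of realizations

Choose $S:\mathbb R^n\to O(m_1)$ and $\ell_1:\mathbb R^n\to\mathbb R^{m_1}$ such that $S$, $\ell_1$, $\tilde g=gS^T$ and $\tilde g\ell_1$ are regular. Put $\ell=(\ell_1,D^+h)$. We want the output quadratures $w=(w_1,w_2)$ to satisfy
$$dw=d\hat v+\ell(\xi)\,dt,\qquad \hat v=(\tilde v,v_2),\qquad d\tilde v=S(\xi)\,dv_1, \tag{6}$$
so that $Dw_2=y$. Eliminating $v$ gives the inverse system
$$dX=(f-\tilde g\ell_1)(X)\,dt+\tilde g(X)\,dw_1,\qquad X_0=x. \tag{7}$$
Let $w$ be the coordinate process under $\mathbf P$, and set
$$Z_t(x)=\exp\Big(\int_0^t\ell(X)^Tdw-\frac12\int_0^t|\ell(X)|^2ds\Big),\qquad \omega_t(x)=\Big(\frac{Z_t(x)}{\det\partial X_t(x)}\Big)^{1/2}.$$
Let $V=V(x,w)$ be the path obtained by solving (6) for $v$ on $[0,t]$, with $X(x)$ in place of $\xi$. Continue it after $t$ with the increments of $w$. Define
$$(U_tF)(X_t(x),w)=\omega_t(x)\,F(x,V). \tag{8}$$

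**Lemma 1.** *Formula (8) defines an open system realizing (2). Under $Z_t(x)\mathbf P$, the path $v=V$ is a Wiener process, and $\xi=X(x)$ satisfies (2) and (6) on $[0,t]$.*

**Proof.** Fix $x$, and stop $X$ when it leaves a large ball. By Girsanov's theorem, the integral of $Z_t$ over paths that have not stopped equals the probability that the solution of (2) stays in the ball. This tends to $1$ with the radius, so $Z_t\mathbf P$ is a probability. The theorems of Girsanov and Lévy show that $V$ is a Wiener process under it. Also $dX=f(X)dt+g(X)dV_1$, so pathwise uniqueness gives $X=\xi(x,V)$.

By (6), $w$ is in turn a measurable function of $(x,V)$. Hence $F\mapsto Z_t^{1/2}F(x,V)$ is a surjective isometry of $L^2(dx\otimes\mathbf P)$. By (F1), the change of variables $x\mapsto X_t(x)$, with its Jacobian factor, is unitary for almost every $w$. Their composition is $U_t$.

Adaptedness is clear. The cocycle identity follows from the flow property of $X$ and the multiplicativity of $\omega$. Let $F$ be a product of a function in $C_c(\mathbb R^n)$ and a bounded continuous cylinder function. Then $U_tF$ is continuous in $t$ at almost every point and has constant norm, so it is continuous in $L^2$. Such $F$ are total, which gives strong continuity. Finally, (8) intertwines multiplication by $a(\xi_t,y_t)$ with multiplication by $a(q,Dw_2(t))$. This is (3). ∎

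**Remark 3.** For $S=I$ and $\ell=0$, the coupling operators are Hermitian, as in [9], and $\mathcal T_t$ is an average of unitary conjugations. It cannot increase the operator norm of a state. Since there are states of arbitrarily small operator norm, this realization is never stable.

**Proof of Theorem 2.** Take $S=I$ and $\ell_1(x)=Kx$. The vector $\Psi_t=U_t(\psi\otimes1)$ satisfies $\Psi_t(X_t(x),w)=\omega_t(x)\psi(x)$, and
$$\log\det\partial X_t=\int_0^t\big(\operatorname{div}f(X)-\operatorname{tr}BK\big)ds.$$
For $\psi\in C_c^\infty$, Itô's formula gives $d\Psi=-(iH+\frac12L^\dagger L)\Psi\,dt+L^T\Psi\,dw$ with $L=(L_1,L_2)$. This identifies the operators (5).

Suppose (2) is stable. It suffices to prove convergence to a common limit for unit vectors $\psi=e^\varphi$ with $\varphi$ complex and Lipschitz. These are dense in the unit sphere: approximate the phase by a Lipschitz function, and the modulus by a nonnegative compactly supported Lipschitz function plus $\varepsilon e^{-|x|}$.

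By Lemma 1, under the probability $|\Psi_t(z,w)|^2dz\,d\mathbf P$, the point $z$ is $\xi_t$ for the classical system with initial density $|\psi|^2$. Up to a fixed phase, the Weyl characteristic function of the reduced state at $(\eta,u)$ is therefore
$$\int\overline{\Psi_t(z,w)}\,e^{i\eta^Tz}\,\Psi_t(z+u,w)\,dz\,d\mathbf P=\mathbf E\,e^{i\eta^T\xi_t+\Lambda_t}, \tag{9}$$
where $e^{\Lambda_t}=\Psi_t(\xi_t+u,w)/\Psi_t(\xi_t,w)$. Note that $\mathbf E|e^{\Lambda_t}|^2=1$.

Let $\xi+\delta$ be the trajectory of (7) that ends at $\xi_t+u$. Then
$$\dot\delta=f(\xi+\delta)-f(\xi)-BK\delta,\qquad\delta_t=u.$$
By (4), $\frac d{ds}\delta^TQ\delta\geq2\alpha\,\delta^TQ\delta$, so $|\delta_s|+|\dot\delta_s|\leq c|u|e^{-\alpha(t-s)}$. Write $\Delta F=F(\xi_s+\delta_s)-F(\xi_s)$. From (6) and the formula for $\omega_t$,
$$\Lambda_t=\Delta\varphi\big|_{s=0}+\frac12\int_0^t(\Delta\ell)^Tdv-\int_0^t\Big(\frac14|\Delta\ell|^2+\frac12\Delta\operatorname{div}f\Big)ds.$$
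The anticipation in $\delta$ causes no difficulty. The integrand $K\delta$ against $v_1$ is $C^1$, so that integral is defined pathwise by parts, for all initial offsets at once. The integrand against $v_2$ is independent of $v_2$.

Fix $T\leq t$ and put $t'=t-T$. We have
$$\int_0^{t'}(K\delta)^Tdv_1=(K\delta_0)^Tv_1(t')+\int_0^{t'}(K\dot\delta_s)^T\big(v_1(t')-v_1(s)\big)ds.$$
Using this and the Itô isometry for $v_2$, the first term of $\Lambda_t$ and the integrals over $[0,t']$ have total $L^1$ norm at most $c(|u|+|u|^2)e^{-\alpha T}$. The remaining part of $\Lambda_t$, together with $\xi_t$, is a fixed function of $\xi_{t-T}$ and the noise increments on $[t-T,t]$. Its law converges as $t\to\infty$, by classical stability, to a limit independent of $\psi$.

Letting $T\to\infty$, the pair $(\xi_t,\Lambda_t)$ converges in law to a limit independent of $\psi$. By uniform integrability, (9) converges. The limit is continuous at $0$, because $\xi_t$ is tight, $\mathbf E|\Lambda_t|\leq c(|u|+|u|^2)$, and $\mathbf E|e^{\Lambda_t}|^2=1$. Now apply (F4). ∎

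### 3.2 Switching by a finite register

In general the gain must depend on the recent trajectory, which we record in a register. Fix $N\geq1$ and define
$$\mathcal A=N^{-1}\mathbb Z^n\cap[-N,N]^n,\qquad \mu_a(x)=\frac{e^{-N|x-a|^2}}{\sum_{a'\in\mathcal A}e^{-N|x-a'|^2}}\quad(a\in\mathcal A).$$
Each $\log\mu_a$ is regular, and the ratios $\mu_a(x)/\mu_{a'}(x)$ determine $x$. As $N\to\infty$, a letter drawn with probabilities $\mu_a(x)$ converges to $x$ in probability, uniformly on compact sets. This holds because $|\mathcal A|$ grows only polynomially.

Let $\Sigma$ be the set of words over $\mathcal A$ of length less than $N$, and let $\mathfrak k=\mathbb C^\Sigma$. Write $\sigma a$ for the word $\sigma$ with $a$ appended. If the length reaches $N$, the result is the empty word $\emptyset$. Put
$$R_{\sigma,a}=\sqrt{N\mu_a(q)}\otimes|\sigma a\rangle\langle\sigma|,\qquad \mathcal J\rho=\sum_{\sigma,a}R_{\sigma,a}\,\rho\,R_{\sigma,a}^*.$$
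Then $\sum R_{\sigma,a}^*R_{\sigma,a}=NI$.

Choose one smooth $S$, equal to $I$ outside a compact set. For each word choose a smooth compactly supported gain $\ell_{1,\sigma}$. Let $U^0$ be the direct sum over $\sigma$ of the systems (8), and let $\mathcal T^0$ be its semigroup.

**Lemma 2.** *There is a realization of (2) on $L^2(\mathbb R^n)\otimes\mathbb C^\Sigma$ whose semigroup satisfies*
$$\mathcal T_t=e^{-Nt}\mathcal T^0_t+\int_0^te^{-N(t-s)}\mathcal T^0_{t-s}\,\mathcal J\,\mathcal T_s\,ds. \tag{10}$$

**Proof.** Add one field for each pair $(\sigma,a)$. Regard the system and the old fields as the initial space, and apply (F3) to $R_{\sigma,a}(t)=U_t^{0*}R_{\sigma,a}U^0_t$. Put $U_t=U_t^0Y_t$. Uniqueness gives $Y_{s+t}=U_s^{0*}\Theta_s(Y_t)U_s^0Y_s$, so $U$ is an open system.

The operator $R_{\sigma,a}$ commutes with functions of $q$ and of the field quadratures. Hence $R_{\sigma,a}(s)$ and its adjoint commute with functions of $\xi_s$, $y_s$ and the increments of $v$ after $s$. These include all functions of $(\xi_t,y_t)$ for $t\geq s$. By Picard iteration, $Y_t$ commutes with the latter. So $U$ inherits (3) from $U^0$.

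Trace out the new fields using (F3), conjugate by $U_t^0$, and trace out the old fields. This gives
$$\mathcal T_t=\mathcal T_t^0+\int_0^t\mathcal T^0_{t-s}(\mathcal J-N)\mathcal T_s\,ds.$$
Thus the generator of $\mathcal T$ is that of $\mathcal T^0$ plus the bounded map $\mathcal J-N$, and (10) follows. ∎

By (10), the joint law of the position and the word is that of the following classical process. The state $\xi$ solves (2). At each tick of an independent Poisson clock of rate $N$, a letter is drawn with probabilities $\mu_a(\xi)$ and appended to the word. We call $N$ consecutive ticks, starting from $\emptyset$, a *cycle*.

### 3.3 A stability criterion

**Lemma 3.** *If (2) is stable and the semigroup (10) has a stationary state $\rho_\infty$, then the realization is stable.*

**Proof.** First, the classical process forgets its initial density. Indeed, the pair formed by $\xi_s$ and the word length converges in total variation to the product of $\pi$ and the uniform law. After $N$ further ticks, the word contains only letters drawn after time $s$.

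Second, let $\mathcal M$ be the maximal abelian algebra of bounded functions of $(q,\sigma)$. We claim that the support projection of $\mathcal T_t\rho$ lies in $\mathcal M$ for every state $\rho$ and every $t>0$. Let $\psi\in\ker\mathcal T_t\rho$. Apply (10) to $\rho$ and take the expectation in $\psi$. The integrand is continuous and nonnegative, so it vanishes at $s=t$. Thus $\ker\mathcal T_t\rho$ is invariant under every $R_{\sigma,a}^*$.

Multiply $N$ of these operators along a closed path of words through $\sigma$, varying only the letter $a$ that empties the register. The products are the self-adjoint operators
$$c_\sigma(q)\sqrt{\mu_a(q)}\otimes|\sigma\rangle\langle\sigma|,$$
where $c_\sigma>0$ does not depend on $a$. These finitely many continuous functions separate the points of $\mathbb R^n\times\Sigma$, so they generate $\mathcal M$. The support projection therefore commutes with $\mathcal M$, and so belongs to it.

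In particular, the support $\Pi$ of $\rho_\infty$ lies in $\mathcal M$. By the first paragraph, $\operatorname{tr}(\Pi\mathcal T_t\rho)\to1$. Compressing to finitely many eigenvectors of $\rho_\infty$, we see that for large $t$ the state $\mathcal T_t\rho$ is arbitrarily close to a state dominated by a multiple of $\rho_\infty$. Since channels contract the trace norm, it suffices to treat $\rho\leq c\rho_\infty$. The set of such states is invariant and compact in trace norm.

Suppose that $\|\mathcal T_t\rho-\rho_\infty\|_1$ decreases to $2d>0$. A limit point of $\mathcal T_t\rho-\rho_\infty$ has the form $d(\rho_+-\rho_-)$, where $\rho_\pm$ are states with $\|\mathcal T_t\rho_+-\mathcal T_t\rho_-\|_1=2$ for all $t$. So $\mathcal T_t\rho_\pm$ have orthogonal supports, and for $t>0$ these lie in $\mathcal M$. Their classical laws are then mutually singular for all $t>0$. This contradicts the first paragraph. ∎

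Let $\mathbf P_\pi$ and $\mathbf E_\pi$ refer to the classical process started with density $\pi$ and the empty word. Let $\tau$ be the end of the first cycle. Define $J$ by $J_0=I$ and
$$dJ=\big(\partial f-\tilde g\,\partial\ell_{1,\sigma(t)}\big)(\xi)\,J\,dt+\sum_k\partial\tilde g_k(\xi)\,J\,d\tilde v_k. \tag{11}$$
The coefficients are bounded. Hence, given the tick times, $\|J_\tau\|+\|J_\tau^{-1}\|$ has expectation at most $ce^{c\tau}$. By Jensen's inequality,
$$\mathbf E_\pi\big(\log\|J_\tau^{-1}\|\big)^2\leq c\,\mathbf E(1+\tau)^2, \tag{12}$$
where $c$ depends only on the dimensions and the bound on the coefficients.

**Lemma 4.** *If (2) is stable and*
$$\mathbf E_\pi\log\|J_\tau^{-1}\|<0, \tag{13}$$
*then the semigroup (10) has a stationary state.*

**Proof.** *Step 1: conditional wave functions.* Put $\mathcal R=\int_0^\infty e^{-Nt}\mathcal T_t^0dt$ and $\mathcal C=(\mathcal J\mathcal R)^N$. The channel $\mathcal C$ evolves a state through $N$ ticks. Let $\psi=ce^{-|x|}$ be a unit vector, and put $\rho_k=\mathcal C^k(|\psi,\emptyset\rangle\langle\psi,\emptyset|)$.

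A *record* consists of the tick times and letters of $k$ cycles, and a path $w$. Let $\mathbf Q$ be the product of the Poisson, counting and Wiener measures on records. Given a record, let $\phi_j$ be the flow of (7) over cycle $j$, with the gain selected by the current word. Let $\Omega_j(x)$ be the product of the weights $\omega$ between ticks and the factors $\sqrt{\mu_a}$ at ticks, along the trajectory that starts this cycle at $x$. Define positive functions by
$$\Psi_0=\psi,\qquad\Psi_j(\phi_j(x))=\Omega_j(x)\Psi_{j-1}(x).$$
By (8) and the definition of $\mathcal J$,
$$\rho_k=\int|\Psi_k,\emptyset\rangle\langle\Psi_k,\emptyset|\,d\mathbf Q. \tag{14}$$

Let $\mathbf P_\psi=\Psi_k(z)^2dz\,d\mathbf Q$, and put $z_k=z$ and $z_{j-1}=\phi_j^{-1}(z_j)$. By Lemma 1, under $\mathbf P_\psi$ the $z_j$ are the positions of the classical process at the ends of the cycles, its initial density is $\psi^2$, and $w$ obeys (6). Also $\mathbf P_\pi=(\pi/\psi^2)(z_0)\,\mathbf P_\psi$.

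*Step 2: moment bounds.* Define
$$G_j=\|\partial\phi_j(z_{j-1})^{-1}\|,\qquad \Gamma_j=1+\sup_{|x-z_{j-1}|\leq1}\big(\|\partial\phi_j(x)^{-1}\|+\|\partial^2\phi_j(x)\|+|\nabla\log\Omega_j(x)|\big).$$
By (6), the solution of (7) from $z_0+u$ satisfies
$$dX=\big[f(X)+\tilde g(X)\big(\ell_{1,\sigma}(\xi)-\ell_{1,\sigma}(X)\big)\big]dt+\tilde g(X)\,d\tilde v. \tag{15}$$
Differentiating at $u=0$ gives (11), so $G_1=\|J_\tau^{-1}\|$. Up to a term independent of $u$,
$$\log Z=\int\ell(X)^Td\hat v-\frac12\int|\ell(X)-\ell(\xi)|^2dt.$$

The $X$-derivatives of the coefficients of (15) are bounded uniformly in $\xi$ and $\sigma$. Condition on $z_0$ and the tick times, and let $|u|\leq1$. The Burkholder and Gronwall inequalities bound each fixed moment of $X-\xi$, of the $u$-derivatives of $X$, and of $(\partial_uX)^{-1}$ by $ce^{c\tau}$. The same bound follows for the derivatives of $\log\Omega_1$ of each order $\geq1$, since $\ell$ and $\log\mu_a$ are regular. Sobolev's inequality on the unit ball then bounds the conditional expectation of $\Gamma_1$ by $ce^{c\tau}$. Hence $\mathbf E_\pi\log\Gamma_1<\infty$.

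*Step 3: an event of uniformly positive probability.* Under $\mathbf P_\pi$, the sequence $(z_j,G_j,\Gamma_j)$ is stationary. It is mixing: conditionally on an event of positive probability in the first few cycles, the position has a density, and this density converges to $\pi$.

Choose $\varepsilon>0$ with $\mathbf E_\pi\log G_1<-4\varepsilon$. Apply Birkhoff's theorem and the Borel–Cantelli lemma, backwards in time, to the two-sided extension of the sequence. They give $\beta\geq1$ such that, for every $k$, the following event $\mathcal E_k$ has $\mathbf P_\pi$-probability at least $1/2$:
$$|z_k|\leq\beta,\qquad\Gamma_j\leq\beta e^{\varepsilon(k-j)},\qquad\prod_{i=j+1}^kG_i\leq\beta e^{-4\varepsilon(k-j)}\qquad(1\leq j\leq k).$$
The density $(\pi/\psi^2)(z_0)$ does not depend on $k$, so $\inf_k\mathbf P_\psi(\mathcal E_k)>0$.

*Step 4: a local lower bound.* Put $r=(1-e^{-\varepsilon})/(e\beta^4)$. We show that, on $\mathcal E_k$,
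$$\Psi_k(z_k')\geq e^{-2}\Psi_k(z_k)\quad\text{whenever }|z_k'-z_k|\leq r. \tag{16}$$
Let $z_{j-1}'=\phi_j^{-1}(z_j')$ and $d_j=|z_j'-z_j|$. Suppose $\Gamma_jd_j\leq1$. The preimage of the segment from $z_j$ to $z_j'$ has speed at most $\Gamma_jd_j$ while it lies in the closed unit ball about $z_{j-1}$, so it never leaves that ball. This and Taylor's formula give
$$d_{j-1}\leq\Gamma_jd_j,\qquad d_{j-1}\leq G_j\big(d_j+\Gamma_jd_{j-1}^2\big)\leq G_jd_j(1+\Gamma_j^3d_j). \tag{17}$$

We claim that $d_j\leq e\beta re^{-4\varepsilon(k-j)}$ for $1\leq j\leq k$. This is clear for $j=k$. If it holds for the indices $j,\dots,k$, then
$$\sum_{i=j}^k\Gamma_i^3d_i\leq\frac{e\beta^4r}{1-e^{-\varepsilon}}=1.$$
So (17) applies at these indices and gives $d_{j-1}\leq er\prod_{i=j}^kG_i$. The claim follows by descending induction.

In particular, $\sum_{j=1}^k\Gamma_j^3d_j\leq1$ and $d_0\leq1$. Since $\log\psi$ is 1-Lipschitz,
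$$|\log\Psi_k(z_k')-\log\Psi_k(z_k)|\leq d_0+\sum_{j=1}^k\Gamma_jd_{j-1}\leq2,$$
which proves (16).

*Step 5: a stationary state.* Let $\chi$ be the indicator function of the ball $|x|\leq\beta+1$. By (14), (16) and the positivity of $\Psi_k$,
$$\langle\chi,\emptyset|\rho_k|\chi,\emptyset\rangle=\int\Big(\int\chi\Psi_k\,dz\Big)^2d\mathbf Q\geq e^{-2}\operatorname{vol}\{|x|\leq r\}\,\mathbf P_\psi(\mathcal E_k)\geq c.$$
Hence a subsequence of the Cesàro means $\bar\rho_k$ converges in the weak operator topology to a nonzero positive trace-class operator $\rho$. For any vector $\zeta$, Fatou's lemma and $\|\mathcal C\bar\rho_k-\bar\rho_k\|_1\to0$ give, along this subsequence,
$$\langle\zeta,(\mathcal C\rho)\zeta\rangle\leq\liminf\langle\zeta,(\mathcal C\bar\rho_k)\zeta\rangle=\langle\zeta,\rho\zeta\rangle.$$
Since $\mathcal C$ preserves the trace, $\mathcal C\rho=\rho$.

The operator $\rho'=\sum_{j=0}^{N-1}(\mathcal J\mathcal R)^j\rho$ is then fixed by $\mathcal J\mathcal R$. If $\mathcal L^0$ is the generator of $\mathcal T^0$, we have $(N-\mathcal L^0)\mathcal R\rho'=\rho'=\mathcal J\mathcal R\rho'$. So the generator of $\mathcal T$ annihilates the nonzero positive operator $\mathcal R\rho'$. Normalizing it gives a stationary state. ∎

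### 3.4 Choice of the gains

**Proof of Theorem 1.** We have seen that (b) implies (a), and (c) clearly implies (b). Assume (a). By Lemmas 2–4, it remains to choose $N$, $S$ and the gains so that (13) holds.

*Step 1: the matrix $S$.* By (F2), there is a nonempty open set on which the bracket condition holds and $\pi>0$. Choose a point $x_0$ in it where the rank of $g$ is largest. Near $x_0$ the rank is constant, so there is a smooth orthogonal $S(x)$ that maps $\ker g(x)$ onto $\ker g(x_0)$, with $S(x_0)=I$. Cutting off $\log S$ extends $S$ to $\mathbb R^n$, with $S=I$ outside a compact set. Then $\tilde g=gS^T$ has constant kernel near the closure of a small open ball $O$ about $x_0$.

The process $\xi$ also solves $d\xi=f\,dt+\tilde g\,d\tilde v$. This equation has the same module $\mathcal V$ as (2). Indeed, the columns of $g$ and $\tilde g$ generate the same module, and the two Stratonovich drifts differ by an element of it.

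Let $J^0$ solve (11) with zero gain. While $\xi\in O$, the constancy of $\ker\tilde g$ means that the noise enters this equation only through
$$\tilde g^+\tilde g\,d\tilde v=\tilde g^+(d\xi-f\,dt).$$
So, up to the exit time from $O$, $J^0$ is adapted to the completed filtration of $\xi$.

*Step 2: an ideal gain.* Fix a smooth compactly supported map $\kappa:\mathbb R^n\to\mathbb R^n$ with $\kappa(x)=x$ on $O$. For a bounded progressively measurable matrix process $K_t$, let $J^K$ solve (11) with the gain $K_t\kappa$. Put
$$b_t=(J_t^0)^{-1}\tilde g(\xi_t),\qquad M_t=\int_0^tb_sb_s^T\,ds.$$
Then $J^K=J^0E$, where
$$\dot E=-b_tK_t\,\partial\kappa(\xi_t)\,J_t^0E,\qquad E_0=I. \tag{18}$$
Let $T=1\wedge\inf\{t:\xi_t\notin O\text{ or }\|(J_t^0)^{-1}\|\geq2\}$. For $\theta>0$, choose
$$K_t=-\theta\,b_t^T(I+\theta M_t)^{-1}(J_t^0)^{-1}\,\mathbf 1_{t<T}.$$
This process is adapted to $\xi$ and bounded by $4\theta\sup_O\|g\|$. Substitution in (18) shows that $E_t=I+\theta M_{t\wedge T}$. Therefore
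$$\mathbf E_\pi\log\|(J_1^K)^{-1}\|\leq\mathbf E_\pi\log\|(J_1^0)^{-1}\|-\mathbf E_\pi\log\big(1+\theta\lambda_{\min}(M_T)\big).$$
On the event $\{\xi_0\in O\}$, which has positive probability, $T>0$, and hence $M_T>0$ by (F2). By monotone convergence the right side tends to $-\infty$ as $\theta\to\infty$. Fix $\theta$ for which it is negative.

*Step 3: approximation by the register.* Suppose uniformly bounded gains $K^{(i)}$ converge to $K$ in measure on the product of $[0,1]$ and the sample space. Suppose also that $\tau^{(i)}\to1$ in $L^2$, where each $\tau^{(i)}$ is deterministic or a tick time. Gronwall's inequality in (18) gives $J^{K^{(i)}}_{\tau^{(i)}}\to J_1^K$ in probability. By (12),
$$\mathbf E_\pi\log\big\|(J^{K^{(i)}}_{\tau^{(i)}})^{-1}\big\|\to\mathbf E_\pi\log\|(J^K_1)^{-1}\|. \tag{19}$$

We use (19) twice. First, $K$ is bounded and adapted to $\xi$. It is therefore a limit in measure of uniformly bounded processes of the form
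$$F_j(\xi_{s_1},\dots,\xi_{s_j})\quad\text{for }s_j\leq t<s_{j+1},$$
where $0=s_1<\dots<s_{l+1}=1$ and the $F_j$ are bounded and continuous. Replace $K$ by one such process for which the expectation is still negative.

Second, put $n_j=\lfloor Ns_j\rfloor+1$. For a nonempty word $\sigma=a_1a_2\cdots$, let $j\leq l$ be the largest index such that $n_j$ is at most the length of $\sigma$. Define
$$\ell_{1,\sigma}=F_j(a_{n_1},\dots,a_{n_j})\,\kappa,\qquad\ell_{1,\emptyset}=0.$$
As $N\to\infty$, the time of tick $n_j$ tends to $s_j$, and the letter $a_{n_j}$ tends to $\xi_{s_j}$, both in probability. Also $\tau\to1$ in $L^2$. So the register gains are uniformly bounded and converge to $K$ in measure. By (19), condition (13) holds for large $N$. This proves (c).

*Step 4: noise of rank $n$.* Take $N=1$, so that $\mathfrak k=\mathbb C$. Choose a smooth function $\chi\geq0$, compactly supported in the open set where $g$ has rank $n$, with $\int\chi\pi>0$. Let $\kappa$ be smooth, compactly supported, and equal to the identity near the support of $\chi$. Append $n$ zero columns to $g$. This adds fields without changing (2). With $K(x)=-\theta\chi(x)g(x)^+$, put
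$$S(x)=\exp\left(\lambda^{-1}\begin{bmatrix}0&-K(x)\\K(x)^T&0\end{bmatrix}\right),\qquad\ell_1(x)=\begin{bmatrix}0\\\lambda\kappa(x)\end{bmatrix}.$$
As $\lambda\to\infty$, we have $S\to I$, $\partial\tilde g\to\partial[g\ \ 0]$ and $\tilde g\,\partial\ell_1\to gK=-\theta\chi I$, all uniformly. Hence
$$J_\tau\to J_\tau^0\exp\Big(\theta\int_0^\tau\chi(\xi_t)\,dt\Big)$$
in probability, where $J^0$ is now the Jacobian of (2). By (12) and $\mathbf E\tau=1$,
$$\mathbf E_\pi\log\|J_\tau^{-1}\|\to\mathbf E_\pi\log\|(J_\tau^0)^{-1}\|-\theta\int\chi\pi.$$
Choosing first $\theta$ and then $\lambda$ large gives (13). ∎

**Remark 4.** Some growth restriction is needed in Assumption 1. Take $d\xi_1=-\xi_1dt+dv_1$ and $d\xi_2=(\tanh\xi_1-\xi_2^3)dt$. Then $\xi_2(1)$ is bounded uniformly in the initial state and the noise. It cannot be unitarily equivalent to $q_2$, so this system has no realization in the sense of Definition 1.

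**Example 1.** The element (1) is stable, with $\pi(x)\propto e^{-x^2}\cosh^4x$. Condition (4) holds with $K=-2$ and $Q=\alpha=1$. Theorem 2 gives the stable one-oscillator realization
$$L_1=-q-\tfrac i2p,\qquad L_2=\tfrac12q,\qquad H=\tfrac12\big(p\tanh q+(\tanh q)\,p\big). \tag{20}$$
The couplings are those of [1, Example 1]. The nonlinearity enters only through $H$.

**Example 2.** Consider $d\xi_1=-\xi_1dt+dv_1$, $d\xi_2=(\cos\xi_1-\xi_2)dt$ and $dy=\xi_2dt+dv_2$. The fields $g=(1,0)$, $[g,f]=(-1,-\sin x_1)$ and $[g,[g,f]]=(0,-\cos x_1)$ span $\mathbb R^2$ everywhere. Solutions driven by the same noise approach each other exponentially, and the transition densities are smooth, so the system is stable. At $x_1=0$, the matrix $\partial f-BK$ has the eigenvalue $-1$ for every $K$, so (4) fails. Theorem 1 still provides a stable realization.

## 4. Application

A realization is meant to replace a detector, a classical controller and a modulator inside a feedback loop. Stability must then be checked for the whole loop. We do this for a nonlinear version of [1, Example 2], with zero detuning.

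**Example 3.** A resonant cavity has quadratures $q_c,p_c$ and coupling $L_c=\frac{\sqrt\gamma}2(q_c+ip_c)$, where $\gamma>2$. The output $y$ of the controller (1) modulates the cavity input. The homodyne record $d\zeta=\sqrt\gamma\,q_c\,dt+dy$ is fed back as $v_1$. The measured loop obeys
$$dq_c=\big(-\tfrac\gamma2q_c-\sqrt\gamma\,\xi\big)dt-\sqrt\gamma\,dv_2,\qquad d\xi=\big(\sqrt\gamma\,q_c+2\tanh\xi\big)dt+dv_2. \tag{21}$$

This classical system is stable. Its drift is a bounded perturbation of a Hurwitz linear drift, so it has an invariant probability. The variable $\eta=q_c+\sqrt\gamma\,\xi$ satisfies
$$\dot\eta=\tfrac\gamma2\eta-\sqrt\gamma\big[(1+\tfrac\gamma2)\xi-2\tanh\xi\big],$$
and the expression in square brackets is a diffeomorphism of $\mathbb R$. Hence the bracket condition holds everywhere. Also, a smooth input can produce any smooth path $\eta$, and so can join any two points in any positive time. The process is thus strong Feller and irreducible, and Doob's theorem [22, Chapter 4] gives stability.

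Now replace the electronics by (20). A single field meets $L_2$, then $L_c$, then $L_1$. The series product [7] gives
$$L_{\rm loop}=\tfrac12(\sqrt\gamma\,q_c-q)-\tfrac i2(p-\sqrt\gamma\,p_c),$$
$$H_{\rm loop}=H-\tfrac34\sqrt\gamma\,qp_c+\tfrac14\sqrt\gamma\,q_cp+\tfrac18(qp+pq).$$
These are exactly the operators (5) for the system (21), with $B=(-\sqrt\gamma,1)^T$, $K=(\sqrt\gamma,-1)$ and no separate output channel. For the drift $f$ of (21),
$$\partial f-BK=\begin{bmatrix}\gamma/2&-2\sqrt\gamma\\0&1+2\operatorname{sech}^2\xi\end{bmatrix},$$
so (4) holds with $Q=\operatorname{diag}(1,3)$ and a small $\alpha$. By Theorem 2, the coherent loop reproduces (21) exactly. The joint state of the cavity and the controller converges in trace norm to a common limit from every initial state.

## 5. Conclusion

Under Assumption 1, classical stability is necessary and sufficient for a nonlinear stochastic system to have a stable quantum realization. The realization uses one oscillator for each state variable and a finite register, and the register can be omitted when the noise has full rank. For additive noise satisfying (4), the realization is explicit and extends the linear construction of [1]. The general proof gives no bound on the size of the register. We do not know whether the register can always be omitted, or whether the bracket condition can be dropped.
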